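\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\maxmargin}{\mathsf{m}^{\mathsf{rd}}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Why Do Optimal Margins Survive in Low Dimension?\\
A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{How much machinery does it take to show that low-dimensional
retrieval models can have nearly optimal margin?}
Let $A\in\{0,1\}^{N\times n}$ be a relevance matrix whose best margin, over
all dimensions, is $m$. Bangachev, Bresler, Kogan and Polyanskiy
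\cite{BBKP26} proved that margin $(1-\epsilon)m$ is attainable in dimension
$O(\epsilon^{-4}m^{-2}\log\min(n,N))$. Their proof combines the
Johnson--Lindenstrauss lemma, Maurey's approximation lemma, and a duality
between margins and convex hulls. We give a proof without the last two
ingredients. Each query is embedded as the shortest average of $T$ signed,
projected documents, and its margin is verified by exchanging one term of that
average. The proof takes half a page and gives $\epsilon^{-3}$ in place of
$\epsilon^{-4}$. One optional further step lowers the dimension to
$O(\epsilon^{-2}m^{-2}\log(2+m^2\min(n,N)))$.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
An embedding-based retrieval model stores a vector for every document and
every query, and decides relevance from their inner product. Its
\emph{dimension} determines the cost of storage and search. Its \emph{margin}
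determines how much noise it tolerates. The main theorem of \cite{BBKP26}
shows that these two goals hardly conflict: nearly the best margin is available
in a dimension that is logarithmic in the number of documents, however many
queries there are.

The number of queries is what makes the theorem nontrivial. There can be too
many for a union bound, so after the documents are projected, new query vectors
have to be found. The known proofs find them by convex duality. This requires
control of the projection on an entire convex hull, which in turn calls for an
approximation or chaining argument. We ask:
\begin{quote}
\centering
\emph{Q: Can the new queries be written down without passing to a convex
hull?}
\end{quote}
They can, and they lie in a finite set on which the projection is already under
control.
\begin{quote}
\centering
\emph{Informal Main Result: The shortest average of a few signed, projected
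documents is a nearly optimal query.}
\end{quote}

\subsection{Mathematical Model and Problem Formulation}
\textbf{Retrieval Margin.} We use the model of \cite{WBNL26,BBKP26}. The entry
$A_{ji}$ of $A\in\{0,1\}^{N\times n}$ records whether document $i\in[n]$ is
relevant to query $j\in[N]$. Write $\sigma_{ji}\coloneqq 2A_{ji}-1\in\{\pm1\}$.

\begin{definition}
Unit vectors $\{U_j\}_{j=1}^N,\{V_i\}_{i=1}^n$ in $\mathbb{R}^d$ form a
margin-$m$ embedding of $A$, where $m\ge0$, if
\[
\sigma_{ji}\langle U_j,V_i\rangle\ge m\qquad\text{for all }j\in[N],\ i\in[n].
\]
The largest such $m$ is denoted by $\maxmargin(d,A)$, with value $-\infty$ if
there is none. We set $\maxmargin(+\infty,A)\coloneqq\sup_d\maxmargin(d,A)$.
\end{definition}

The problem is to find a small $d$ for which
$\maxmargin(d,A)\ge(1-\epsilon)\,\maxmargin(+\infty,A)$.

\medskip\noindent
\textbf{Some Preliminary Observations.} The quantity $\maxmargin(d,A)$ is
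non-decreasing in $d$ and is unchanged by transposing $A$. An embedding spans
at most $N+n$ dimensions, so $\maxmargin(+\infty,A)$ is attained by
compactness. It is at most $1$, and it is positive, as $V_i=e_i$ and
$U_j=n^{-1/2}(\sigma_{ji})_{i=1}^n$ show. If $\min(n,N)=1$, one dimension
already gives margin $1$, so we assume $\min(n,N)\ge2$ throughout. We also
assume $\epsilon\in(0,1)$, since an embedding that works for $\epsilon=1/2$
works for every larger $\epsilon$. Non-integer dimensions are rounded down,
norms are Euclidean, and logarithms are natural.

\subsection{Prior work}
\label{subsec:prior}
\textbf{Projecting Queries and Documents.} A random projection of all $N+n$
vectors of a margin-$m$ embedding keeps the signs in dimension
$O(m^{-2}\log(Nn))$ \cite{BES02}. In \cite[Section 6]{MNPY18}, the perceptron
is used to reduce the dimension for all large-margin labelings at once. The
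perceptron bounds the number of distinct rows of $A$ by $n^{O(m^{-2})}$, and
substituting this for $N$ gives dimension $O(m^{-4}\log n)$.

\medskip\noindent
\textbf{Projecting Averages of Documents.} The closest work is \cite{BBKP26},
whose main theorem we reprove.

\begin{theorem}[{\cite[Theorem 1.4]{BBKP26}}]
\label{thm:source}
Write $m=\maxmargin(+\infty,A)$. With a factor $C_\epsilon=O(\epsilon^{-4})$
that does not depend on $A$,
\[
\maxmargin\big(C_\epsilon\,m^{-2}\log\min(n,N),\,A\big)\ge(1-\epsilon)m.
\]
\end{theorem}

The proof there has three stages.
\begin{enumerate}
\item The Johnson--Lindenstrauss (JL) lemma is applied to the averages of $T$
signed documents.
\item Maurey's lemma \cite{Pis81} extends the resulting lower bound on norms
from these averages to every point of each query's convex hull.
\item A duality lemma \cite[Lemma 1]{BBKP26} turns the distance between that
hull and the origin into a query vector.
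\end{enumerate}
We keep the first stage, and the idea behind it belongs to \cite{BBKP26}.

\medskip\noindent
\textbf{Terminal Embeddings.} Theorem~\ref{thm:source}, with
$C_\epsilon=O(\epsilon^{-2})$, can also be deduced from the work of Narayanan
and Nelson, by applying \cite[Corollary 3.2 and Lemma 3.1]{NN19} to the
vectors $\pm V_i$ with accuracy $\epsilon m/2$. They control the convex hull
through generic chaining and the majorizing measures theorem, and then use the
minimax theorem. Gordon's comparison theorem \cite{Gor88} is another tool for
the convex hull step. In both cases a substantial theorem on random processes
supplies the uniform estimate.

\medskip\noindent
\textbf{Sparse Separators.} That a few data points can be combined into a good
separator is a classical fact. It goes back to the analysis of the perceptron
\cite{Nov62}, and coresets of $O(\epsilon^{-1}m^{-2})$ points achieve nearly
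optimal margin \cite{GJ09,Cla10}. Our Lemma~\ref{lem:exchange} is an
equal-weights statement of this kind that needs no iteration. The exchange in
its proof is the pairwise step of the nearest-point algorithm of
\cite{MDM74}, with the step size fixed at $1/T$. Choosing the configuration
closest to the origin and then replacing one of its points is also the method
of B\'ar\'any's proof of the colorful Carath\'eodory theorem \cite{Bar82}.

\subsection{Results}
\textbf{Part 1: Main Result.} Our contribution is a short proof of the
following statement, which implies Theorem~\ref{thm:source}.

\begin{theorem}[Main Result]
\label{thm:main}
There is a universal constant $C$ such that for every
$A\in\{0,1\}^{N\times n}$ and $\epsilon\in(0,1)$, with
$m=\maxmargin(+\infty,A)$,
\[
\maxmargin\big(C\epsilon^{-3}m^{-2}\log\min(n,N),\,A\big)\ge(1-\epsilon)m.
\]
\end{theorem}

A \emph{$T$-average} of vectors $W_1,\ldots,W_n$ is a vector
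$\frac1T(W_{i_1}+\cdots+W_{i_T})$, where indices may repeat. There are finitely
many, so a shortest one exists. The second and third stages of \cite{BBKP26}
are both replaced by the following observation, which is proved by expanding
one square.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $W_1,\ldots,W_n\in\mathbb{R}^d$ have norm at most $1$, and let $u$ be a
shortest $T$-average of them. Then
$\langle u,W_i\rangle\ge\|u\|^2-2/T$ for every $i\in[n]$.
\end{lemma}

The query will be $u/\|u\|$. The only other thing we need about $u$ is a lower
bound on its length. The JL lemma gives this directly, because $u$ is the image
of one of the finitely many vectors to which that lemma was applied. No point
of a convex hull has to be approximated, and nothing has to be dualized. The
three routes compare as follows.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
 & Via \cite{NN19} & \cite{BBKP26} & Section~\ref{sec:main}\\
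\midrule
Projection controlled on & a convex hull & $N$ convex hulls & a finite set\\
Tools for this control & generic chaining, & JL lemma, & JL lemma\\
 & majorizing measures & Maurey's lemma & \\
Queries obtained from & minimax theorem & convex hull duality & one exchange\\
Dependence on $\epsilon$ & $\epsilon^{-2}$ & $\epsilon^{-4}$ & $\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\end{center}

Removing the approximation step also explains the better exponent. Maurey's
lemma has error $T^{-1/2}$, which must be of order $\epsilon m$. The exchange
has error $2/T$, which must be of order $\epsilon m^2$. So $T$ drops from
$\Theta(\epsilon^{-2}m^{-2})$ to $\Theta(\epsilon^{-1}m^{-2})$.

\medskip\noindent
\textbf{Part 2: A Sharper Bound.} This part is not needed for
Theorem~\ref{thm:main}. It shows that the $\epsilon^{-2}$ of the chaining route
costs only one more computation, which we take from the proof of Oliveira's
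transfer principle \cite[Lemma 5.1]{Oli13}, a relative of Maurey's method.

\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, for a universal constant $C'$,
\[
\maxmargin\big(C'\epsilon^{-2}m^{-2}\log(2+m^2\min(n,N)),\,A\big)
\ge(1-\epsilon)m.
\]
\end{theorem}

Logarithms of this shape are known from the compression of inner products
\cite{AK17} and from localized Gaussian widths \cite{Bel17}. Here the logarithm
comes from counting multisets. For top-$k$ retrieval we obtain the following.

\begin{corollary}
\label{cor:topk}
If each row of $A$ has exactly $k\ge1$ ones, then margin
$(1-\epsilon)\,\maxmargin(+\infty,A)$ is attainable in dimension
$O(\epsilon^{-2}k\log(2+n/k))$.
\end{corollary}

When $A$ contains all $\binom nk$ such rows, $n\ge3k$, and $\epsilon$ is fixed,
this matches the lower bound $\Omega(k\log(n/k))$ of
\cite[Theorem 1.5]{BBKP26}. The upper bounds in that paper give nearly optimal
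margin in dimension $O(k\log n)$, and a constant fraction of the optimal margin
in dimension $O(k\log(n/k))$. Both results of this part are proved in
Section~\ref{sec:sharp}.

\section{One Exchange Suffices: Proof of
\texorpdfstring{Theorem~\ref{thm:main}}{the Main Theorem}}
\label{sec:main}
The only outside result we use is the ordinary JL lemma for a finite set. Its
standard proof is recalled in Appendix~\ref{app:jl}.

\begin{theorem}[Johnson--Lindenstrauss Lemma \cite{JL84}]
\label{thm:JL}
Let $\mathcal X\subseteq\mathbb{R}^D$ be finite and nonempty, and let
$\delta\in(0,1)$. For every integer $d>8\delta^{-2}\log(2|\mathcal X|)$, some
linear map $\Pi:\mathbb{R}^D\to\mathbb{R}^d$ satisfies
$(1-\delta)\|x\|\le\|\Pi x\|\le\|x\|$ for all $x\in\mathcal X$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
The inner products of $u$ with its own $T$ terms average to $\|u\|^2$, so some
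term $W_a$ has $\langle u,W_a\rangle\ge\|u\|^2$. Exchanging this term for $W_i$
gives another $T$-average, which cannot be shorter than $u$. Since
$\|W_i-W_a\|\le2$,
\[
\|u\|^2\le\Big\|u+\frac{W_i-W_a}{T}\Big\|^2
\le\|u\|^2+\frac2T\Big(\langle u,W_i\rangle-\|u\|^2\Big)+\frac4{T^2}.
\]
This rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Transposing if necessary, assume $n\le N$. Fix a margin-$m$ embedding
$\{U_j\},\{V_i\}$ and put $T\coloneqq\lceil 8/(\epsilon m^2)\rceil$.

\emph{Documents.} Let $\cZ_T$ be the set of $T$-averages of
$\pm V_1,\ldots,\pm V_n$. It has at most $(2n)^T$ elements. Apply
Theorem~\ref{thm:JL} to $\cZ_T$ with $\delta=\epsilon/2$ to get a map $\Pi$
into dimension
\[
O(\epsilon^{-2}\,T\log n)=O(\epsilon^{-3}m^{-2}\log n).
\]
Each $V_i$ lies in $\cZ_T$, so $0<\|\Pi V_i\|\le1$.

\emph{Queries.} For $j\in[N]$, let $u_j$ be a shortest $T$-average of
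$\sigma_{j1}\Pi V_1,\ldots,\sigma_{jn}\Pi V_n$. Then $u_j=\Pi z_j$, where
$z_j\in\cZ_T$ is the corresponding average of the vectors $\sigma_{ji}V_i$.
Each of these vectors has inner product at least $m$ with the unit vector
$U_j$, so
\begin{equation}
\label{eq:long}
\|z_j\|\ge\langle U_j,z_j\rangle\ge m.
\end{equation}
By the choice of $\Pi$, it follows that
$\|u_j\|\ge(1-\epsilon/2)m\ge m/2$.

\emph{Margin.} For all $j$ and $i$, Lemma~\ref{lem:exchange} gives
\begin{equation}
\label{eq:margin}
\sigma_{ji}\Big\langle\frac{u_j}{\|u_j\|},\Pi V_i\Big\rangle
\ge\|u_j\|-\frac{2}{T\|u_j\|}.
\end{equation}
The right side is at least $(1-\epsilon/2)m-4/(Tm)\ge(1-\epsilon)m$. Dividing
the left side by $\|\Pi V_i\|\le1$ can only increase it. Hence the unit vectors
$u_j/\|u_j\|$ and $\Pi V_i/\|\Pi V_i\|$ form a margin-$(1-\epsilon)m$ embedding
of $A$.
\end{proof}

\section{A Sharper Bound: Proof of
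\texorpdfstring{Theorem~\ref{thm:sharp}}{the Sharper Theorem}}
\label{sec:sharp}
We use the same queries, but apply the JL lemma only to averages of about
$m^{-2}$ terms. This turns out to control averages of any number of terms, so
$T$ can be taken large at no cost in dimension.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Assume $n\le N$, fix a margin-$m$ embedding, and put
$t\coloneqq\lceil m^{-2}\rceil+1\le3m^{-2}$. An average depends only on the
multiset of its terms, so
\[
|\cZ_t|\le\binom{2n+t-1}{t}\le\Big(\frac{e(2n+t)}{t}\Big)^t
\le\big(e(1+2nm^2)\big)^t.
\]
Theorem~\ref{thm:JL}, applied to $\cZ_t$ with $\delta=\epsilon/4$, gives a map
$\Pi$ into dimension $O(\epsilon^{-2}m^{-2}\log(2+nm^2))$. Again
$0<\|\Pi V_i\|\le1$. The quadratic form
\[
q(x)\coloneqq\|\Pi x\|^2-(1-\epsilon/2)\|x\|^2
\]
is nonnegative on $\cZ_t$, because $(1-\epsilon/4)^2\ge1-\epsilon/2$. It also
satisfies $q(\pm V_i)\le\epsilon/2$.

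Let $T$ be any positive integer and define $u_j=\Pi z_j$ as in
Section~\ref{sec:main}. Draw $Y_1,\ldots,Y_t$ independently and uniformly from
the $T$ terms of $z_j$, so that $\expect Y_\ell=z_j$. Their average always lies
in $\cZ_t$. Expanding $q$ and using independence in the $t(t-1)$ cross terms,
\[
0\le\expect\,q(Y_1+\cdots+Y_t)=t(t-1)\,q(z_j)+t\,\expect\,q(Y_1)
\le t(t-1)\,q(z_j)+t\epsilon/2.
\]
Since $t-1\ge m^{-2}$, we get $q(z_j)\ge-\epsilon m^2/2$. Together with
\eqref{eq:long}, this yields
\[
\|u_j\|^2=(1-\epsilon/2)\|z_j\|^2+q(z_j)\ge(1-\epsilon)m^2.
\]
The right side of \eqref{eq:margin} is therefore at least
$m\sqrt{1-\epsilon}-2/(Tm\sqrt{1-\epsilon})$. This exceeds $(1-\epsilon)m$ for
large $T$, because $\sqrt{1-\epsilon}>1-\epsilon$. Normalizing the vectors as
before completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:topk}]
We first bound $m=\maxmargin(+\infty,A)$ from below, with a small variant of
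the embedding in \cite[Appendix D]{BBKP26}. Let
$\mu\coloneqq1/(2\sqrt k+1)$, write $A_j$ for the $j$-th row of $A$, and take
\[
V_i=\big(\sqrt{1-\mu}\;e_i,\ \sqrt\mu\big),\qquad
U_j=\big(\sqrt{(1-\mu)/k}\;A_j,\ -\sqrt\mu\big).
\]
These are unit vectors with
$\langle U_j,V_i\rangle=2\mu A_{ji}-\mu=\sigma_{ji}\mu$. Hence
$m^{-2}\le\mu^{-2}\le9k$. The function $s\mapsto s\log(2+n/s)$ is increasing on
$(0,\infty)$, so $m^{-2}\log(2+nm^2)\le9k\log(2+n/k)$. Now apply
Theorem~\ref{thm:sharp}.
\end{proof}

\section{Limitations and LLM Usage Statement}
The map $\Pi$ still comes from a random construction, so the document vectors
are not explicit. We prove no lower bounds, and in particular we do not
determine the optimal dependence on $\epsilon$. The novelty we claim lies in
the proofs: as Section~\ref{subsec:prior} explains, the rate $\epsilon^{-2}$
was already within reach of heavier tools.

This note was written by a language model. The proofs have not been formally
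verified.

\appendix
\section{Proof of the Johnson--Lindenstrauss Lemma}
\label{app:jl}
We include the usual argument \cite{IM98,DG03}, so that every step of the proof
of Theorem~\ref{thm:main} can be checked here.

\begin{proof}[Proof of Theorem~\ref{thm:JL}]
Let $G\in\mathbb{R}^{d\times D}$ have independent standard Gaussian entries.
For $x\ne0$, the variable $X=\|Gx\|^2/\|x\|^2$ is chi-square with $d$ degrees
of freedom. Since $-\log(1-s)-s\le s^2$ for $|s|\le1/2$,
\[
\expect\,e^{\lambda(X-d)}=e^{-\lambda d}(1-2\lambda)^{-d/2}\le e^{2d\lambda^2}
\qquad\text{for }|\lambda|\le1/4.
\]
Markov's inequality with $\lambda=\pm\delta/4$ gives
$\prob[\,|X-d|\ge\delta d\,]\le2e^{-d\delta^2/8}<1/|\mathcal X|$. By a union
bound, some $G$ satisfies
$(1-\delta)d\|x\|^2\le\|Gx\|^2\le(1+\delta)d\|x\|^2$ for all
$x\in\mathcal X$. Take $\Pi=G/\sqrt{(1+\delta)d}$ and use
$(1-\delta)/(1+\delta)\ge(1-\delta)^2$.
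\end{proof}

\end{document}
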